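# Optimal complexity exponents for strongly pseudomonotone equilibrium problems on Hadamard manifolds of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many of the functions $f(x,\cdot)$ must be examined to solve an equilibrium problem on an $n$-dimensional Hadamard manifold. The bifunction $f$ is assumed to be convex and lower semicontinuous in its second variable and to satisfy a Lipschitz-type condition with constant $L$. A solution lies within distance $R$ of the initial point, and the constants of the problem are known. Let $\delta>0$. If $f$ is strongly pseudomonotone with modulus $\beta$, then $C(1+L/\beta)^{1/2+\delta}\ln(2R/\varepsilon)$ functions suffice for accuracy $\varepsilon\le R$. If the solution is unique and $f$ is linearly conditioned with modulus $\gamma$, then $C(1+LR/\gamma)^{1/2+\delta}$ functions suffice to find it exactly. The constant $C$ is very large, but depends only on $n$ and $\delta$; no lower curvature bound is used. Examples in the hyperbolic plane show that the exponent $1/2$ cannot be reduced in either bound, even by randomized methods. The main tool is a new cutting-plane theorem for geodesically convex cuts that is uniform over all Hadamard manifolds of a given dimension.

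**Keywords** Equilibrium problems · Hadamard manifolds · Strong pseudomonotonicity · Cutting methods · Finite convergence · Oracle complexity

**Mathematics Subject Classification** 65K15 · 90C33 · 90C60 · 53C23

## 1 Introduction

Equilibrium problems (in short, EPs) in the sense of Blum and Oettli (1994) give a common language for optimization, saddle point problems and noncooperative games. Most explicit methods access the bifunction $f$ in the same way: they fix a point $x$ and solve a convex program built from $f(x,\cdot)$. We call this function a *section* of $f$. The number of sections needed to solve an EP is therefore a basic measure of its difficulty.

The study of EPs on Hadamard manifolds began with Colao et al. (2012). For existence theory see Wang et al. (2019), and for extragradient methods see Cruz Neto et al. (2016); Khammahawong et al. (2020); Chen et al. (2021). Recently, An et al. (2025) analyzed the modified projection method for strongly pseudomonotone bifunctions with modulus $\beta$ and Lipschitz-type constant $L$. When $\beta\le L$, their estimates give $O((L/\beta)^2\ln(R/\varepsilon))$ sections for reducing the distance to the solution from $R$ to $\varepsilon$. Under linear conditioning with modulus $\gamma$, they give exact termination after $O(1+(L/\beta)^2(LR/\gamma)^2)$ sections. The usual analysis of extragradient steps makes these bounds linear in $L/\beta$ and in $LR/\gamma$, respectively. None of these estimates involves curvature, so they apply on arbitrarily large domains. We know of no better curvature-independent estimates for these classes.

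In Euclidean spaces of unrestricted dimension, linear dependence on $L/\beta$ is unavoidable for deterministic methods (Zhang et al. 2022). In a fixed Euclidean space, cutting-plane methods do much better. Their Riemannian counterparts, such as the centerpoint method of Rusciano (2019), pay for the logarithm of the volume of the domain. This grows linearly with $R$ in hyperbolic space, and it cannot be bounded at all without a lower curvature bound. For gradient oracles such losses are unavoidable: negative curvature obstructs acceleration already in dimension two (Hamilton and Moitra 2021; Criscitiello and Boumal 2022, 2023). Curvature-independent rates are known for horospherically convex minimization (Lewis et al. 2024; Criscitiello and Kim 2025), but on general Hadamard manifolds they are the dimension-free Euclidean rates.

This leaves the question whether finite dimension alone, with no control of curvature or volume, makes EPs easier. We show that it does, and we determine the optimal exponents. Suppose that the sections are convex and lower semicontinuous, that the Lipschitz-type condition holds, that a solution lies within distance $R$ of the initial point, and that the constants of the problem are known. For every $\delta>0$ we obtain the following bounds on the number of sections, with $C$ depending only on $\delta$ and the dimension:

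- $C(1+L/\beta)^{1/2+\delta}\ln(2R/\varepsilon)$ to come within $\varepsilon\le R$ of the solution of a strongly pseudomonotone EP;
- $C(1+LR/\gamma)^{1/2+\delta}$ to find exactly the unique solution of a linearly conditioned EP;
- $C(1+R/\varepsilon)^{1+\delta}$ to find a point with proximal residual at most $\varepsilon$ for a pseudomonotone EP.

In the hyperbolic plane, we prove that none of the exponents $1/2$, $1/2$, $1$ can be reduced. Thus the square-root dependence familiar from accelerated minimization is the right one for these problems, although they need not have a potential or be monotone. The constant $C$ is too large for practical use. Convexity of the sections is also essential to our proofs. In particular, we make no claim for the bifunction $\langle V(x),\exp_x^{-1}y\rangle$, whose sections are generally not convex in curved spaces (Kristály et al. 2016).

All three upper bounds follow from one geometric theorem. Suppose that each query at a point returns a closed convex set at distance at least $\eta$ from that point. Then $C(1+D/\eta)^{1+\delta}$ queries suffice to push the intersection of the returned sets to distance $D$ from a prescribed point. Successive projections give only the exponent $2$.

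Several ingredients of the proof have precedents. Cuts of the form $\{f(y,\cdot)\le0\}$ were used by Iusem and Sosa (2003), and separating a point from the solutions by an approximate proximal step follows Solodov and Svaiter (1999). We combine centerpoints, as in Rusciano (2019), with the weighted majority rule of Littlestone and Warmuth (1994). The problem of following nested convex sets is related to nested convex body chasing in normed spaces (Bansal et al. 2017; Bubeck et al. 2018). Our use of dimension is in the spirit of strainers (Burago et al. 1992) and barycentric simplices (Kleiner 1999). The main new step is the multiscale argument of Proposition 3.1, which takes the place of volume estimates.

Section 2 fixes the setting and collects the tools we use. Section 3 proves the cutting theorem. Section 4 derives the complexity bounds and shows that their exponents are optimal. Section 5 contains concluding remarks.

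## 2 Preliminaries

Throughout, $\mathcal M$ is a Hadamard manifold of dimension $n\ge1$, that is, a complete, simply connected Riemannian manifold of nonpositive sectional curvature. We write $d$ for its distance and $\overline B(p,r)$ for closed balls, and we put $d(x,\emptyset)=+\infty$. Convexity always means geodesic convexity. The standard facts below can be found in Bačák (2014).

For $x,y\in\mathcal M$ and $\alpha\in[0,1]$, let $[x,y]_\alpha=\exp_x(\alpha\exp_x^{-1}y)$. Then

$$
d([x,y]_\alpha,[x',y']_\alpha)\le(1-\alpha)d(x,x')+\alpha d(y,y'). \tag{1}
$$

**Proposition 2.1** (Bačák 2014) *Let $K\subset\mathcal M$ be nonempty, closed and convex. The function $d(\cdot,K)$ is convex, the metric projection $P_K$ is single-valued and nonexpansive, and*

$$
d^2(P_Kx,z)\le d^2(x,z)-d^2(x,P_Kx)\qquad\forall x\in\mathcal M,\ z\in K. \tag{2}
$$

**Proposition 2.2** (Ledyaev et al. 2006; Ivanov 2014) *(Helly's theorem). If any $n+1$ or fewer members of a finite family of compact convex subsets of $\mathcal M$ have a common point, then the whole family has a common point.*

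We need the following standard consequence.

**Lemma 2.1** *Let finitely many points of a closed convex set $Z$ carry positive weights. There is a point $x\in Z$, called a centerpoint, that belongs to every closed convex set carrying more than the fraction $n/(n+1)$ of the total weight.*

*Proof* Consider the subfamilies carrying more than this fraction. Any $n+1$ of them share a member. By Proposition 2.2, their closed convex hulls have a common point, and this point has the required property. □

Let $\mathcal X\subset\mathcal M$ be nonempty, closed and convex, and let $f:\mathcal X\times\mathcal X\to\mathbb R$ vanish on the diagonal. We consider the problem of finding $x^*\in\mathcal X$ such that

$$
f(x^*,y)\ge0\qquad\forall y\in\mathcal X. \tag{3}
$$

**Definition 2.1** The bifunction $f$ is called

(i) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(ii) *strongly pseudomonotone* with modulus $\beta>0$ if $f(x,y)\ge0$ implies $f(y,x)\le-\beta d^2(x,y)$;

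(iii) *$\theta$-conditioned* at a solution $x^*$ with modulus $\gamma>0$ if

$$
f(y,x^*)\le-\gamma\,d^\theta(y,x^*)\qquad\forall y\in\mathcal X. \tag{4}
$$

Condition (4) is the conditioning of Moudafi (2007) for a problem with a unique solution. The case $\theta=1$ is called *linear conditioning*. Strong pseudomonotonicity implies (4) with $\theta=2$ and $\gamma=\beta$.

**Assumption (A):**

(A1) Every section $f(x,\cdot)$, $x\in\mathcal X$, is convex and lower semicontinuous on $\mathcal X$.

(A2) The Lipschitz-type condition of Quoc and Muu (2012) holds with a constant $L>0$:

$$
f(x,y)+f(y,z)\ge f(x,z)-L\,d(x,y)d(y,z)\qquad\forall x,y,z\in\mathcal X. \tag{5}
$$

Under (A1), the proximal step

$$
s(x)=\operatorname{argmin}\Big\{\frac1{2L}f(x,y)+\frac12d^2(x,y):y\in\mathcal X\Big\}
$$

is well defined. We call $d(x,s(x))$ the *residual* at $x$.

**Lemma 2.2** *Suppose that (A) holds. Let $x,z\in\mathcal X$ and $y=s(x)$. Then*

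$$
d^2(x,z)\ge\frac12d^2(x,y)-\frac1Lf(y,z) \tag{6}
$$

*and*

$$
-f(y,z)\le3L\,d(x,y)d(y,z). \tag{7}
$$

*Proof* Put $a=d(x,y)$ and $b=d(y,z)$. The objective defining $s(x)$ is $1$-strongly convex and is minimal at $y$. Together with (5), this gives

$$
d^2(x,z)\ge a^2+b^2-\frac{f(x,z)-f(x,y)}L\ge a^2+b^2-ab-\frac{f(y,z)}L .
$$

Now (6) follows from $ab\le(a^2+b^2)/2$, and (7) follows from $d(x,z)\le a+b$. □

Finally, we specify how complexity is measured. A *method* knows $\mathcal M$, $\mathcal X$, the constants in its assumptions, a point $x_0\in\mathcal X$, and a number $R\ge d(x_0,x^*)$. It learns about $f$ only by choosing points $x$ and receiving the entire sections $f(x,\cdot)$. We count these sections. The other operations of our methods are counted in Remark 3.1.

## 3 Convex cuts without curvature bounds

This section is purely geometric and does not involve $f$.

**Definition 3.1** Let $x\in\mathcal X$ and $\eta>0$. An *$\eta$-cut at $x$* is a closed convex set $K\subset\mathcal X$, possibly empty, with $d(x,K)\ge\eta$.

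**Theorem 3.1** *For every $\delta>0$ there is a constant $C=C(n,\delta)$ with the following property. Let $p\in\mathcal X$ and $D,\eta>0$. Suppose that an oracle answers each query $x\in\mathcal X\cap\overline B(p,2D)$ with an $\eta$-cut at $x$, which may depend on the earlier queries. Then a deterministic procedure makes at most*

$$
C(1+D/\eta)^{1+\delta}
$$

*queries, after which the intersection of the answers is a $D$-cut at $p$.*

We first show that a decreasing sequence of convex sets, if known in advance, can be followed using few projections and geodesic interpolations. We then remove the need for advance knowledge.

### 3.1 Following nested convex sets

Fix $\eta>0$ and nonempty closed convex sets $Z_0\supset Z_1\supset\dots\supset Z_T$ in $\mathcal M$. Write $P_t=P_{Z_t}$. Intervals of times consist of integers.

**Definition 3.2** A *chain of length $c$ from $p$* is a sequence $q_0=p,q_1,\dots,q_c$ in which each $q_i$, $i\ge1$, is given by an instruction

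$$
q_i=P_t(q_j)\qquad\text{or}\qquad q_i=[q_j,q_l]_\alpha,
$$

where $j,l<i$, $0\le t\le T$ and $\alpha\in[0,1]$. The *date* of $q_i$ is the largest index $t$ of a projection used in constructing it, and is $0$ if there is none. The chain *covers* time $t$ if it contains a point of date at most $t$ within distance $\eta$ of $Z_t$.

A point of date $t$ can be computed from the instructions and $Z_0,\dots,Z_t$. If $d(p,Z_T)\le q\eta$, projecting whenever necessary covers all times with at most $q^2$ instructions, by (2). In finite dimension, almost linearly many instructions suffice.

**Proposition 3.1** *For every $\delta>0$ there are arbitrarily large numbers $q$, each with an integer $M\le q^{1+\delta}$, for which the following holds on every $n$-dimensional Hadamard manifold and for all $\eta$, $T$ and $(Z_t)$. If $d(p,Z_T)\le q\eta$, then some chain from $p$ of length at most $M$ covers $[0,T]$.*

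The proof compares portions of the sequence at different scales. A *frame* is a triple $F=(p,t,c)$, with $0\le t\le T$ and an integer $c\ge1$, such that no chain from $p$ of length at most $c$ covers $[t,T]$. We call $p$ its *origin* and $c=c(F)$ its *budget*. Let $\tau(F)$ be the smallest $u\ge t$ such that no such chain covers $[t,u]$. Put

$$
z(F)=P_{\tau(F)}(p),\qquad\rho(F)=d(p,z(F)).
$$

We have $\rho(F)>\eta$, since otherwise the point $p$ alone would cover $[t,\tau(F)]$.

Let $W(F)$ be the set of points of date at most $\tau(F)$ in chains from $p$ of length at most $c$. It is compact, being a finite union of continuous images of cubes.

A triple $G=(p',t',c')$, with $t\le t'\le T$ and $c'\ge1$, is a *subframe* of $F$ if some chain from $p$ of length at most $c-c'$ covers $[t,t'-1]$ and contains $p'$ with date at most $t'$. We then write $G\preceq F$. In this situation $t'\le\tau(F)$. Any chain from $p'$ of length at most $c'$ can be appended to the given chain, and an appended point of date $u$ acquires date at most $\max\{u,t'\}$. It follows that $G$ is a frame, that $\preceq$ is reflexive and transitive, and that

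$$
\tau(G)\le\tau(F),\qquad W(G)\subset W(F). \tag{8}
$$

By (1), (2) and induction along a chain,

$$
d(w,z)\le d(p,z)\qquad\forall w\in W(F),\ z\in Z_{\tau(F)}. \tag{9}
$$

Call $\Phi$ *admissible* for $F$ if it is a finite nonnegative combination of functions $d(\cdot,z)$ with $z\in Z_{\tau(F)}$. By (8), it is then admissible for all subframes of $F$. Its *gain* on $F$ is

$$
g_\Phi(F)=\Phi(p)-\min_{W(F)}\Phi .
$$

We abbreviate $g_{d(\cdot,z)}$ to $g_z$.

**Lemma 3.1** *Let $F$ be a frame of budget $kb$, where $k$ and $b$ are positive integers, and let $\Phi$ be admissible for $F$. Then some $G\preceq F$ of budget $b$ satisfies $g_\Phi(G)\le2g_\Phi(F)/k$.*

*Proof* Write $F=(p_1,t_1,kb)$. For $1\le j\le\lceil k/2\rceil$, define successively $G_j=(p_j,t_j,b)$ and $t_{j+1}=\tau(G_j)$, and let $p_{j+1}$ minimize $\Phi$ on $W(G_j)$.

To justify this construction, suppose that a chain from $p_1$ of length at most $2(j-1)b$ covers $[t_1,t_j-1]$ and contains $p_j$ with date at most $t_j$. This is true for $j=1$. Since $2(j-1)b\le kb-b$, we get $G_j\preceq F$. Append two chains from $p_j$, each of length at most $b$: one covering $[t_j,t_{j+1}-1]$, and one containing $p_{j+1}$ with date at most $t_{j+1}$. This proves the same assertion for $j+1$.

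All the points $p_{j+1}$ lie in $W(F)$. Hence the gains $g_\Phi(G_j)=\Phi(p_j)-\Phi(p_{j+1})$ have sum at most $g_\Phi(F)$, and the smallest of them satisfies the claim. □

The next lemma is the only place in this subsection where dimension is used. Put $\omega=4^{-n-2}$.

**Lemma 3.2** *Let $G\preceq F_n\preceq\dots\preceq F_0$ be frames with $c(G)\ge2n$, and put $z_i=z(F_i)$ for $0\le i<n$. Then $g_{z_i}(F_{i+1})>\omega\rho(G)$ for some $i<n$.*

*Proof* Suppose not. Let $p$ be the origin of $G$, and put $z_n=z(G)$ and $\rho=\rho(G)$. By (8), all of $z_0,\dots,z_n$ lie in $Z_{\tau(G)}$, so $d(p,z_i)\ge\rho$.

Set $\ell_i=4^{i-n}\rho/2$ and $\Pi=\prod_{i=0}^n[0,\ell_i]$. Given $a\in\Pi$, let $w_{n+1}=p$. For $i=n,n-1,\dots,0$, obtain $w_i$ by moving from $w_{i+1}$ a distance $a_i$ along the geodesic toward $z_i$. Since $\sum_i\ell_i<\rho$, these points are well defined and depend continuously on $a$.

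We claim that $w_{i+1}\in W(F_{i+1})$ for $i<n$. Concatenate the chains witnessing $G\preceq F_n\preceq\dots\preceq F_{i+1}$. The result has length at most $c(F_{i+1})-2n$ and contains the origins of all these frames. The points $z_{i+1},\dots,z_n$ require $n-i$ further projections, and $w_n,\dots,w_{i+1}$ require $n-i$ interpolations. By (8), all these points have date at most $\tau(F_{i+1})$. This proves the claim.

For $i<n$, let $r_i$ be the distance from $z_i$ to the origin of $F_{i+1}$, and let $r_n=\rho$. By the claim, (9) and our supposition,

$$
0\le r_i-d(w_{i+1},z_i)\le\omega\rho=\ell_0/8\qquad(0\le i\le n).
$$

Define $U:\mathcal M\to\mathbb R^{n+1}$ by $U_i(w)=r_i-d(w,z_i)$. The move from $w_{i+1}$ to $w_i$ increases $U_i$ by exactly $a_i$. The remaining moves have total length at most $\sum_{j<i}\ell_j\le\ell_i/3$. Therefore

$$
|U_i(w_0(a))-a_i|\le\frac{11}{24}\ell_i .
$$

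If $|v_i-\ell_i/2|\le\ell_i/24$ for every $i$, then the continuous map $a\mapsto v+a-U(w_0(a))$ sends $\Pi$ into itself. By Brouwer's theorem, $v\in U(\mathcal M)$. Thus $U(\mathcal M)$ has nonempty interior in $\mathbb R^{n+1}$. This is impossible, because a Lipschitz image of an $n$-dimensional manifold has $(n+1)$-dimensional measure zero. □

*Proof of Proposition 3.1* We show that, if the conclusion fails, there are frames contradicting Lemma 3.2.

*Step 1: parameters.* Fix an integer $\Lambda>3n$ with $(1-3n/\Lambda)(1+\delta)>1$. For an integer $k\ge2/\omega$, define

$$
k_i=k^{\Lambda^{n-i}}\quad(0\le i\le n),\qquad A_n=3,\qquad A_i=\Big(1+\frac{k_{i+1}}\omega\Big)A_{i+1}^\Lambda\quad(0\le i<n).
$$

Since $1+k_{i+1}/\omega\le k_{i+1}^2$ and $k_i=k_{i+1}^\Lambda$, we have

$$
\frac{\ln A_i}{\ln k_i}\le\frac2\Lambda+\frac{\ln A_{i+1}}{\ln k_{i+1}} .
$$

Hence $A_0\le k_0^{3n/\Lambda}$ for all large $k$. Put $q=k_0/A_0$ and $M=2nk_0$. Then $q\to\infty$ as $k\to\infty$, and $M\le q^{1+\delta}$ for all large $k$.

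*Step 2: construction of frames.* Suppose that $d(p,Z_T)\le q\eta$, but no chain from $p$ of length at most $M$ covers $[0,T]$. Then $F_0=(p,0,M)$ is a frame. For a frame $G$ and an admissible $\Phi$, define the rate

$$
v_\Phi(G)=\frac{\rho(G)+g_\Phi(G)}{c(G)} .
$$

We construct frames $F_n\preceq\dots\preceq F_0$, functions $\Phi_i$ admissible for $F_i$, and numbers $e_i>0$, such that $b_i=c(F_i)/k_i$ is an integer and

(a) $v_{\Phi_i}(F_i)\le e_i$;

(b) $v_{\Phi_i}(G)>A_ie_i$ for every $G\preceq F_i$ of budget $b_i$.

Take $\Phi_0=0$ and $e_0=q\eta/M$. Then (a) holds because $\rho(F_0)\le d(p,Z_T)$. Moreover, $b_0=2n$ and $A_0e_0b_0=\eta$. Thus (b) follows from $\rho(G)>\eta$.

Suppose that the construction has reached $i<n$. Put

$$
z_i=z(F_i),\qquad\mu=k_{i+1}/\omega,\qquad\Phi_{i+1}=\Phi_i+\mu\,d(\cdot,z_i).
$$

By (9), neither summand exceeds its value at the origin of $G$ anywhere on $W(G)$, for $G\preceq F_i$. Consequently,

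$$
g_{\Phi_{i+1}}(G)\ge\max\{g_{\Phi_i}(G),\ \mu g_{z_i}(G)\}\qquad\forall G\preceq F_i. \tag{10}
$$

Also $g_{\Phi_{i+1}}(F_i)\le g_{\Phi_i}(F_i)+\mu\rho(F_i)$, and so $v_{\Phi_{i+1}}(F_i)\le(1+\mu)e_i$.

Let $l$ be the largest integer in $[0,\Lambda]$ for which some $G\preceq F_i$ satisfies

$$
c(G)=\frac{c(F_i)}{k_{i+1}^{\,l}},\qquad v_{\Phi_{i+1}}(G)\le A_{i+1}^l(1+\mu)e_i .
$$

The value $l=0$ qualifies, with $G=F_i$. The value $l=\Lambda$ does not, by (b), (10) and the definition of $A_i$. Let $F_{i+1}$ be a frame corresponding to the largest $l$, and put $e_{i+1}=A_{i+1}^l(1+\mu)e_i$. Then (a) holds at level $i+1$. So does (b), by transitivity of $\preceq$ and maximality of $l$. Furthermore,

$$
b_{i+1}=b_ik_{i+1}^{\Lambda-l-1}\ge b_i,\qquad e_{i+1}\ge e_i .
$$

This completes the construction. From (10) and (a) we obtain

$$
g_{z_i}(F_{i+1})\le\frac{\omega\,e_{i+1}c(F_{i+1})}{k_{i+1}}=\omega e_{i+1}b_{i+1}\le\omega e_nb_n\qquad(0\le i<n). \tag{11}
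$$

*Step 3: contradiction.* By Lemma 3.1 and (a), some $G\preceq F_n$ of budget $b_n\ge2n$ has $g_{\Phi_n}(G)\le2e_nb_n$. Since $A_n=3$, property (b) gives $\rho(G)>e_nb_n$. Together with (11), this contradicts Lemma 3.2. □

### 3.2 The cutting procedure

The instructions provided by Proposition 3.1 depend on sets that have not yet been revealed. We therefore run all discretized lists of instructions simultaneously. It is enough to do so for one fixed ratio of scales.

**Proposition 3.2** *For every $\delta>0$ there is $Q=Q(n,\delta)\ge2$ with the following property. Given $p\in\mathcal X$ and $\eta>0$, a deterministic procedure requests at most $Q^{1+\delta}$ $\eta$-cuts at points of $\mathcal X\cap\overline B(p,Q\eta)$, and their intersection is a $Q\eta$-cut at $p$.*

*Proof* Take $q$ and $M$ from Proposition 3.1, applied with $\delta/2$. Put

$$
Q=q/4,\qquad T=\lfloor Q^{1+\delta}\rfloor,\qquad J=\lceil8QM\rceil .
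$$

A *program* is a list of $M$ instructions for a chain from $p$, with projection indices in $[0,T]$ and interpolation parameters in $\{0,1/J,\dots,1\}$. The number $E$ of programs satisfies

$$
E\le\big((T+1)M+(J+1)M^2\big)^M .
$$

Thus $M+\ln E=O(Q^{1+\delta/2}\ln Q)=o(T)$. We fix $q$ so large that $Q\ge2$ and

$$
E\exp\Big(-\frac T{2n+2}\Big)<2^{-M-1}. \tag{12}
$$

Give each program weight $1$, and let $Z_0=\mathcal X\cap\overline B(p,Q\eta)$. For $t=0,\dots,T-1$, as long as $Z_t\ne\emptyset$, proceed as follows.

1. Each program evaluates its points of date at most $t$. It proposes the first of them that lies within distance $\eta/2$ of $Z_t$, or $p$ if there is none. All proposals lie in $Z_0$.
2. Request an $\eta$-cut $K_t$ at a centerpoint $x_t\in Z_0$ of the weighted proposals. Set $Z_{t+1}=Z_t\cap K_t$.
3. Halve the weight of each program whose proposal is at distance greater than $\eta/2$ from $K_t$.

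If some $Z_t$ is empty, the intersection of the answers is a $Q\eta$-cut at $p$. Suppose instead that $Z_T\ne\emptyset$.

The closed convex set $\{x:d(x,K_t)\le\eta/2\}$ does not contain $x_t$. By Lemma 2.1, at least the fraction $1/(n+1)$ of the weight is halved in each round. The final total weight is therefore at most the left side of (12).

On the other hand, $d(p,Z_T)\le q\eta/4$. Proposition 3.1 gives a chain covering $[0,T]$ with tolerance $\eta/4$. Pad it to length $M$, and round its interpolation parameters to multiples of $1/J$. Projections are nonexpansive and $\operatorname{diam}Z_0\le2Q\eta$. By (1), each instruction therefore increases the largest rounding error by at most $2Q\eta/J$, and the total error is at most $\eta/4$.

The resulting program thus proposes a point within $\eta/2$ of $Z_t$ in every round $t$. If its weight is halved, that point is farther than $\eta/2$ from all later sets $Z_u$, so it is never proposed again. Hence this weight is halved at most $M+1$ times. This contradicts (12). □

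*Proof of Theorem 3.1* Let $j\ge0$ be the smallest integer with $D/Q^j\le\eta$, and put $\eta_i=DQ^{i-j}$. The oracle supplies $\eta_0$-cuts. Proposition 3.2 turns a procedure for $\eta_{i-1}$-cuts into one for $\eta_i$-cuts, using at most $Q^{1+\delta}$ calls. At level $j$ we obtain a $D$-cut at $p$, which is the intersection of all answers of the oracle.

Every query lies within distance $\sum_{i=1}^j\eta_i\le2D$ of $p$. Since $Q^j\le Q(1+D/\eta)$, the number of queries is at most $Q^{1+\delta}(1+D/\eta)^{1+\delta}$. □

**Remark 3.1** The number of programs in Proposition 3.2 depends only on $n$ and $\delta$. Hence, after enlarging $C$, the bound of Theorem 3.1 also holds for the number of all auxiliary operations. These are geodesic interpolations, distance evaluations, centerpoints of boundedly many points, and projections onto (or emptiness tests for) intersections of $\mathcal X$, balls and returned cuts. A single projection may involve many cuts, and we do not estimate its arithmetic cost.

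Theorem 3.1 has the following direct consequence for minimization.

**Corollary 3.1** *Let $\phi:\mathcal X\to\mathbb R$ have a minimizer within distance $R$ of $x_0\in\mathcal X$. Suppose that a query at $x$ returns a convex $G$-Lipschitz function $\ell_x\le\phi$ with $\ell_x(x)=\phi(x)$. Then, for all $\delta,\varepsilon>0$, a point with $\phi(x)\le\min\phi+\varepsilon$ can be found with at most $C(n,\delta)(1+GR/\varepsilon)^{1+\delta}$ queries.*

*Proof* The set $\{z\in\mathcal X:\ell_x(z)\le\phi(x)-\varepsilon\}$ is an $(\varepsilon/G)$-cut at $x$. It contains the minimizer whenever $\phi(x)\ge\min\phi+\varepsilon$. Apply Theorem 3.1 with $p=x_0$ and $D=2R$. Some cut must exclude the minimizer, so the best queried point has the required value. □

For Lipschitz horospherically convex functions, the minorants are scaled Busemann functions up to a constant. In fixed dimension, Corollary 3.1 thus lowers the curvature-independent exponent of Lewis et al. (2024) and Criscitiello and Kim (2025) for this class from $2$ to $1+\delta$. The latter paper obtains faster rates in the special case of hyperbolic space.

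## 4 Cutting method: convergence and optimality

We now apply Theorem 3.1 to problem (3). The link is inequality (6): if $y=s(x)$, then the set $\{f(y,\cdot)\le-a\}$ lies at distance at least $\sqrt{a/L}$ from $x$. This is the source of the square root in our bounds. The following algorithm is intended for problems satisfying (4) with $\theta\in\{1,2\}$.

**Algorithm 4.1** (Cutting Method)

**Initialization:** Take $x_0\in\mathcal X$, $r_0=R\ge d(x_0,x^*)$ and $\delta>0$.

**Iterative step:** Given $x_k$ and $r_k$, put $D=r_k/8$ and $\eta=\min\{D/\sqrt2,\sqrt{\gamma D^\theta/L}\}$.

1. Run the procedure of Theorem 3.1 with $p=x_k$. To answer a query $u$, compute $y=s(u)$ and return
$$
\begin{cases}
\{z\in\mathcal X:f(y,z)\le0\}&\text{if }d(u,y)\ge D,\\
\{z\in\mathcal X:f(y,z)\le-\gamma D^\theta\}&\text{if }d(u,y)<D.
\end{cases}
$$
2. Let $K$ be the intersection of these sets. If $K=\emptyset$, put $x_{k+1}=x_k$. Otherwise, obtain $x_{k+1}$ by moving from $x_k$ a distance $D$ toward $P_Kx_k$.
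3. Put $r_{k+1}=\sqrt{63}\,r_k/8$.

### 4.1 Linear and finite convergence

Below, $C$ denotes constants that depend only on $n$ and $\delta$.

**Lemma 4.1** *Suppose that (A) holds and that (4) holds with $\theta\in\{1,2\}$. Then Algorithm 4.1 is well defined and $d(x_k,x^*)\le r_k$ for all $k$. Iteration $k$ uses at most $C(1+Lr_k^{2-\theta}/\gamma)^{1/2+\delta}$ sections.*

*Proof* By (A1) and (6), each answer is an $\eta$-cut at the queried point. Hence $d(x_k,K)\ge D$, and $x_{k+1}$ is well defined. Each answer uses two sections, and $(D/\eta)^2=\max\{2,LD^{2-\theta}/\gamma\}$. The count therefore follows from Theorem 3.1.

Assume that $d(x_k,x^*)\le r_k=8D$. If $d(x_k,x^*)<4D$, then $d(x_{k+1},x^*)<5D<r_{k+1}$.

Now let $d(x_k,x^*)\ge4D$. Answers of the first kind contain $x^*$ by (4). For an answer of the second kind we have $d(x_k,y)<3D$, and so $d(y,x^*)\ge D$. By (4), this answer also contains $x^*$. Thus $x^*\in K$.

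Write $m=d(x_k,K)\ge D$, so that $x_{k+1}=[x_k,P_Kx_k]_{D/m}$. Convexity of $d^2(\cdot,x^*)$ and (2) give

$$
d^2(x_{k+1},x^*)\le d^2(x_k,x^*)-\frac Dm\,m^2\le64D^2-D^2=r_{k+1}^2 .
$$

The assertion follows by induction. □

Our main complexity result is the following.

**Theorem 4.1** *Let $\mathcal M$ be any $n$-dimensional Hadamard manifold, and let $\delta>0$. Suppose that (A) holds and that problem (3) has a solution $x^*$ with $d(x_0,x^*)\le R$. There are deterministic methods, using the constants of the problem, with the following guarantees. Here $C$ depends only on $n$ and $\delta$.*

(i) *If $f$ is strongly pseudomonotone with modulus $\beta$ and $0<\varepsilon\le R$, then a point $x\in\mathcal X$ with $d(x,x^*)\le\varepsilon$ is found using at most*

$$
C\Big(1+\frac L\beta\Big)^{1/2+\delta}\ln\frac{2R}\varepsilon
$$

*sections.*

(ii) *If $f$ is linearly conditioned at $x^*$ with modulus $\gamma$, then $x^*$ is found exactly using at most*

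$$
C\Big(1+\frac{LR}\gamma\Big)^{1/2+\delta}
$$

*sections.*

(iii) *If $f$ is pseudomonotone and $\varepsilon>0$, then a point $x\in\mathcal X$ with $d(x,s(x))\le\varepsilon$ is found using at most*

$$
C\Big(1+\frac R\varepsilon\Big)^{1+\delta}
$$

*sections.*

*Proof* (i) Apply Lemma 4.1 with $\theta=2$ and $\gamma=\beta$. We have $r_k\le\varepsilon$ after $O(\ln(2R/\varepsilon))$ iterations.

(ii) Run Algorithm 4.1 with $\theta=1$ until $r_k\le\gamma/(5L)$. In every iteration $j$ that is performed, $1+Lr_j/\gamma\le6Lr_j/\gamma$. The costs are therefore dominated by a geometric series whose sum has the stated order.

Finally, compute $y=s(x_k)$. By (6) and (4),

$$
d(x_k,y)\le\sqrt2\,d(x_k,x^*)<\frac\gamma{3L}.
$$

By (4) and (7),

$$
\gamma\,d(y,x^*)\le-f(y,x^*)\le3L\,d(x_k,y)d(y,x^*).
$$

These inequalities force $y=x^*$. This last step is the termination argument of An et al. (2025, Theorem 4.4).

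(iii) Run the procedure of Theorem 3.1 with $p=x_0$, $D=2R$ and $\eta=\varepsilon/\sqrt2$. At a query $u$, compute $y=s(u)$, and stop if $d(u,y)\le\varepsilon$. Otherwise return $\{z\in\mathcal X:f(y,z)\le0\}$. This is an $\eta$-cut by (6), and it contains $x^*$ by pseudomonotonicity. An intersection of such sets cannot be a $2R$-cut at $x_0$. Hence the method stops within the stated number of queries. □

**Remark 4.1** The proof uses monotonicity only through the values $f(y,x^*)$. In particular, part (ii) needs no form of pseudomonotonicity. By Remark 3.1, the three bounds also hold for the total number of proximal steps, projections and other auxiliary operations.

### 4.2 Optimality of the exponents

Let $\mathbb H=\{(u,h):h>0\}$ be the hyperbolic plane, with metric $(du^2+dh^2)/h^2$. As in Hamilton and Moitra (2021) and Criscitiello and Boumal (2022), we hide the solution among exponentially many points. Here, however, a query reveals an entire convex function, so the solution must be hidden from the whole section.

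**Theorem 4.2** *There are absolute constants $L,c>0$ with the following property. Let $N\ge20$ be an integer and $R=5N$. There are a compact convex set $\mathcal X\subset\mathbb H$ of diameter at most $R$ and a finite family of continuous bifunctions such that:*

(i) *each member satisfies (A) with constant $L$, is strongly pseudomonotone on $\mathcal X$ with modulus $\beta=c/R^2$, and is linearly conditioned at its unique solution with modulus $\gamma=c/R$;*

(ii) *if a possibly randomized method uses at most $k$ sections and, for every member, returns a point within distance $R/50$ of the solution with probability at least $1/2$, then $k\ge N/8-1$;*

(iii) *the same lower bound holds for returning a point $x\in\mathcal X$ with $d(x,s(x))\le c$.*

For this family, $\sqrt{L/\beta}$, $\sqrt{LR/\gamma}$ and $R/c$ are all constant multiples of $N$. Therefore none of the exponents $1/2$, $1/2$, $1$ in Theorem 4.1 can be reduced.

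We first construct a model section. In this subsection, $|\cdot|$ is the Euclidean norm. Let

$$
o=(0,3/2),\qquad B=\{y\in\mathbb H:|y-(0,1/2)|\le1\},\qquad H=\{y\in\mathbb H:|y|\le1\}.
$$

The set $H$ is a hyperbolic half-plane. The set $B$ is the closed $(\ln\sqrt3)$-neighborhood of the half-plane $\{|y|\le\sqrt3/2\}$, and so it is convex. Put $\varphi=d(\cdot,H)$. Let $\Gamma$ be the group of orientation-preserving isometries of $\mathbb H$, with Haar measure $dg$.

**Lemma 4.2** *There are a smooth, compactly supported probability density $\chi$ on $\Gamma$ and a constant $c_1\in(0,1)$ such that the convex function*

$$
\psi(y)=\int_\Gamma\big[\varphi(g^{-1}y)-\varphi(g^{-1}o)\big]\chi(g)\,dg
$$

*satisfies*

$$
\psi(y)\le-c_1\min\{1,d^2(o,y)\}\qquad\forall y\in B. \tag{13}
$$

*Moreover, the gradient of $\psi$ at $o$ points vertically upward and has Riemannian norm at least $1/2$.*

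*Proof* For $y=(u,h)$ we have $\sinh\varphi(y)=\max\{0,(|y|^2-1)/(2h)\}$, and $\sinh\varphi(o)=5/12$. On $B$,

$$
|y|^2-1\le h-\frac14,\qquad|y-o|^2\le2\Big(\frac32-h\Big).
$$

Consequently,

$$
\frac{|y|^2-1}{2h}\le\frac5{12}-\frac{3/2-h}{12h}\le\frac5{12}-\frac{|y-o|^2}{36}\qquad\forall y\in B .
$$

Thus $\varphi-\varphi(o)$ is negative on $B\setminus\{o\}$, and near $o$ it is bounded above on $B$ by a negative multiple of $|y-o|^2$.

Choose $\chi$ invariant under conjugation by the reflection $(u,h)\mapsto(-u,h)$, and let its support shrink to the identity. Then $\psi\to\varphi-\varphi(o)$ uniformly on compact sets, and in $C^2$ near $o$. By symmetry, $\operatorname{grad}\psi(o)=m\operatorname{grad}\varphi(o)$ with $m\to1$.

The function $\psi-m(\varphi-\varphi(o))$ vanishes at $o$ together with its gradient, and it tends to zero in $C^2$ near $o$. Taylor's formula therefore gives (13) in a fixed neighborhood of $o$. Uniform convergence gives it on the rest of the compact set $B\cap\{h\ge1/8\}$.

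On $B\cap\{h\le1/8\}$ we have $|y|^2\le7/8$. This set lies in $gH$ for all $g$ near the identity. On it, $\psi$ equals the constant $-\int\varphi(g^{-1}o)\chi(g)\,dg$, which tends to $-\varphi(o)<0$. A sufficiently small support thus gives all the assertions. □

*Proof of Theorem 4.2* The family is indexed by sign vectors $\sigma\in\{-1,1\}^N$.

*Step 1: nested disks.* Let $\widehat\sigma$ equal $\sigma_j$ on $(9^{-j},9^{1-j}]$ for $1\le j\le N$, and zero elsewhere. For $r\ge0$, put

$$
\xi_\sigma(r)=\frac14\int_r^\infty\widehat\sigma(t)\,dt,\qquad m_\sigma(r)=(\xi_\sigma(r),r/2),
$$

$$
B_\sigma(r)=\{x\in\mathbb H:|x-m_\sigma(r)|\le r\}.
$$

The curve $m_\sigma$ is $3/4$-Lipschitz for the Euclidean norm. Hence, for $x=(u,h)\in\mathbb H$, the equation $r=|x-m_\sigma(r)|$ has a unique solution $r_\sigma(x)$. It satisfies

$$
x\in B_\sigma(r)\iff r_\sigma(x)\le r,\qquad r_\sigma(x)\ge\frac{2h}3,\qquad|r_\sigma(x)-r_\sigma(x')|\le4|x-x'|. \tag{14}
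$$

In particular, $\ln r_\sigma$ is $6$-Lipschitz for the hyperbolic distance. The outer Euclidean unit normal

$$
\nu_\sigma(x)=\frac{x-m_\sigma(r_\sigma(x))}{r_\sigma(x)}
$$

has local Euclidean Lipschitz constant at most $8/r_\sigma(x)\le12/h$.

Fix $\sigma$, and let $g_x\in\Gamma$ take $o$ to $x$ and the upward direction at $o$ to the direction $\nu_\sigma(x)$. Each $B_\sigma(r)$, $r>0$, is the image of $B$ under a dilation and a horizontal translation, and the stabilizer of $B$ in $\Gamma$ is transitive on its boundary in $\mathbb H$. Therefore

$$
g_xB=B_\sigma(r_\sigma(x)). \tag{15}
$$

Identify $\Gamma$ with the unit tangent bundle of $\mathbb H$. If $\vartheta$ denotes the Euclidean angle of a tangent vector, the left-invariant Sasaki metric is

$$
\frac{du^2+dh^2}{h^2}+\Big(d\vartheta+\frac{du}h\Big)^2 .
$$

The estimate for $\nu_\sigma$ shows that $x\mapsto g_x$ is Lipschitz with an absolute constant.

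*Step 2: the bifunctions.* Put $\chi_x(g)=\chi(g_x^{-1}g)$ and

$$
f_\sigma(x,y)=\psi(g_x^{-1}y)=\int_\Gamma\big[\varphi(g^{-1}y)-\varphi(g^{-1}x)\big]\chi_x(g)\,dg .
$$

This bifunction is continuous on $\mathbb H\times\mathbb H$, is convex in $y$, and vanishes on the diagonal.

The map $a\mapsto\chi(a^{-1}\,\cdot)$ is Lipschitz from $\Gamma$ to $L^1(\Gamma)$. Indeed, by left invariance it suffices to check this at the identity, where it follows from the smoothness and compact support of $\chi$. Thus $\|\chi_x-\chi_y\|_{L^1}\le L\,d(x,y)$ for an absolute constant $L\ge1$. Since $\varphi$ is $1$-Lipschitz,

$$
\begin{aligned}
|f_\sigma(x,y)+f_\sigma(y,z)-f_\sigma(x,z)|
&=\Big|\int_\Gamma\big[\varphi(g^{-1}z)-\varphi(g^{-1}y)\big](\chi_y-\chi_x)\,dg\Big|\\
&\le L\,d(x,y)d(y,z).
\end{aligned} \tag{16}
$$

Hence (A) holds. By (13)–(15),

$$
r_\sigma(y)\le r_\sigma(x)\quad\Longrightarrow\quad f_\sigma(x,y)\le-c_1\min\{1,d^2(x,y)\}. \tag{17}
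$$

*Step 3: the feasible set.* Let $x_\sigma=(\xi_\sigma(0),9^{-N})$, and let $\mathcal X$ be the closed convex hull of these $2^N$ points. Each of them is within distance $N\ln9+1/4\le5N/2$ of $(0,1)$. Hence $\operatorname{diam}\mathcal X\le R$.

Let $x,y\in\mathcal X$ be distinct, with $f_\sigma(x,y)\ge0$. By (17), $r_\sigma(y)>r_\sigma(x)$. Applying (17) again gives $f_\sigma(y,x)\le-c_1d^2(x,y)/R^2$. This is the required strong pseudomonotonicity.

We have $r_\sigma(x_\sigma)=\frac23\,9^{-N}$, and $\nu_\sigma(x_\sigma)$ points upward. Since $\mathcal X$ lies in the horoball $\{h\ge9^{-N}\}$, (14) gives

$$
r_\sigma(x_\sigma)\le r_\sigma(x)\qquad\forall x\in\mathcal X. \tag{18}
$$

The numbers $\xi_\sigma(0)=2\sum_j\sigma_j9^{-j}$ are at least $4\cdot9^{-N}$ apart. The geodesic from $x_\sigma$ to any other $x_{\sigma'}$ therefore starts at an angle at most $\arctan(1/2)$ from the upward direction. Thus $\mathcal X$ lies in the convex sector at $x_\sigma$ of half-angle $\pi/4$ about that direction. Convexity and Lemma 4.2 give

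$$
f_\sigma(x_\sigma,x)\ge\frac13\,d(x_\sigma,x)\qquad\forall x\in\mathcal X .
$$

So $x_\sigma$ solves (3), and it is the only solution by strong pseudomonotonicity.

Put $a=d(x,x_\sigma)$ for $x\in\mathcal X$. If $a\le1/(6L)$, then (16) yields $f_\sigma(x,x_\sigma)\le-a/3+La^2\le-a/6$. Otherwise, (17) and (18) yield

$$
f_\sigma(x,x_\sigma)\le-\frac{c_1}{36L^2}\le-\frac{c_1}{36L^2R}\,a .
$$

This proves (i), with $c=c_1/(36L^2)$.

*Step 4: information in a section.* The disk $B_\sigma(9^{-j})$ depends only on $\sigma_1,\dots,\sigma_j$. For fixed earlier signs, the two choices of $\sigma_j$ give disjoint disks, because their centers are $4\cdot9^{-j}$ apart.

Choose $\sigma$ uniformly at random. Answer a query $x$ by disclosing the signs in order, up to the first index $j$ for which $x\notin B_\sigma(9^{-j})$. If there is no such index, disclose all signs. In the first case $r_\sigma(x)>9^{-j}$, and $m_\sigma$ is known on $[9^{-j},\infty)$. In either case, the disclosed signs determine $r_\sigma(x)$, $\nu_\sigma(x)$ and the entire section $f_\sigma(x,\cdot)$.

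Given the history, the undisclosed signs are independent and uniform. Each newly disclosed sign ends the answer with conditional probability at least $1/2$. A query therefore discloses at most two new signs in expectation.

Treat the output $x$ of the method as one more query. If $d(x,x_\sigma)\le R/50=N/10$, then

$$
r_\sigma(x)\le9^{-N}e^{6N/10}\le9^{-N/2},
$$

so at least $N/2$ signs have been disclosed. By Markov's inequality, this event has probability at most $4(k+1)/N$. This proves (ii).

*Step 5: the residual.* Let $x\in\mathcal X$ and $y=s(x)$, with $d(x,y)\le c$. Suppose that $d(y,x_\sigma)\ge1$, and let $z$ be the point at distance $1$ from $y$ on the geodesic to $x_\sigma$. By (18) and convexity, $z\in B_\sigma(r_\sigma(y))$. Then (17) and (7) give

$$
c_1\le-f_\sigma(y,z)\le3Lc<c_1,
$$

a contradiction. Hence $d(x,x_\sigma)\le2\le R/50$, and (iii) follows from (ii). □

**Remark 4.2** Since the problems are posed on $\mathcal X$, Theorem 4.2 also applies, after rescaling, in every Hadamard manifold that contains a totally geodesic plane of constant negative curvature. This includes hyperbolic spaces of every dimension $n\ge2$, and the positive definite matrices of order at least two with the affine-invariant metric. The theorem concerns a fixed relative accuracy. It does not assert that the logarithmic factor in Theorem 4.1(i) is necessary.

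## 5 Conclusions

We have determined the optimal curvature-independent complexity exponents for three classes of Lipschitz-type equilibrium problems with convex sections, on Hadamard manifolds of any fixed dimension $n\ge2$. The exponent of $L/\beta$ for strongly pseudomonotone problems is $1/2$. The exponent of $LR/\gamma$ for exact solution under linear conditioning is also $1/2$. The exponent of $R/\varepsilon$ for the residual of pseudomonotone problems is $1$. The upper bounds rest on a cutting theorem that uses dimension without using volume, and the lower bounds hold already in the hyperbolic plane.

Our proof loses an arbitrarily small $\delta$ in each exponent, and its constants grow very rapidly with $n$ and $1/\delta$. It remains open whether these losses can be replaced by a factor polynomial in $n$ and in the logarithms of the parameters.

## References

An NT, Nguyen LV, Thu NT (2025) Existence and solution methods for strongly pseudomonotone equilibrium problems on Hadamard manifolds. Comput Appl Math 44:301

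Bačák M (2014) Convex analysis and optimization in Hadamard spaces. De Gruyter, Berlin

Bansal N, Böhm M, Eliáš M, Koumoutsos G, Umboh SW (2017) Nested convex bodies are chaseable. arXiv:1707.05527

Blum E, Oettli W (1994) From optimization and variational inequalities to equilibrium problems. Math Student 63:123–145

Bubeck S, Klartag B, Lee YT, Li Y, Sellke M (2018) Chasing nested convex bodies nearly optimally. arXiv:1811.00999

Burago Y, Gromov M, Perelman G (1992) A. D. Alexandrov spaces with curvature bounded below. Russ Math Surv 47(2):1–58

Chen J, Liu S, Chang X (2021) Extragradient method and golden ratio method for equilibrium problems on Hadamard manifolds. Int J Comput Math 98(8):1699–1712

Colao V, López G, Marino G, Martín-Márquez V (2012) Equilibrium problems in Hadamard manifolds. J Math Anal Appl 388(1):61–77

Criscitiello C, Boumal N (2022) Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In: Proceedings of the 35th Conference on Learning Theory

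Criscitiello C, Boumal N (2023) Curvature and complexity: better lower bounds for geodesically convex optimization. In: Proceedings of the 36th Conference on Learning Theory. arXiv:2306.02959

Criscitiello C, Kim J (2025) Horospherically convex optimization on Hadamard manifolds. Part I: analysis and algorithms. arXiv:2505.16970

Cruz Neto J, Santos P, Soares P (2016) An extragradient method for equilibrium problems on Hadamard manifolds. Optim Lett 10(6):1327–1336

Hamilton L, Moitra A (2021) A no-go theorem for robust acceleration in the hyperbolic plane. In: Advances in Neural Information Processing Systems 34

Iusem AN, Sosa W (2003) Iterative algorithms for equilibrium problems. Optimization 52(3):301–316

Ivanov S (2014) On Helly's theorem in geodesic spaces. Electron Res Announc Math Sci 21:109–112

Khammahawong K, Kumam P, Chaipunya P, Yao J, Wen C, Jirakitpuwapat W (2020) An extragradient algorithm for strongly pseudomonotone equilibrium problems on Hadamard manifolds. Thai J Math 18:350–371

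Kleiner B (1999) The local structure of length spaces with curvature bounded above. Math Z 231:409–456

Kristály A, Li C, López-Acedo G, Nicolae A (2016) What do 'convexities' imply on Hadamard manifolds? J Optim Theory Appl 170:1068–1074

Ledyaev YS, Treiman JS, Zhu QJ (2006) Helly's intersection theorem on manifolds of nonpositive curvature. J Convex Anal 13:785–798

Lewis AS, López-Acedo G, Nicolae A (2024) Horoballs and the subgradient method. arXiv:2403.15749

Littlestone N, Warmuth MK (1994) The weighted majority algorithm. Inf Comput 108(2):212–261

Moudafi A (2007) On finite and strong convergence of a proximal method for equilibrium problems. Numer Funct Anal Optim 28(11–12):1347–1354

Quoc TD, Muu LD (2012) Iterative methods for solving monotone equilibrium problems via dual gap functions. Comput Optim Appl 51(2):709–728

Rusciano A (2019) A Riemannian corollary of Helly's theorem. arXiv:1804.10738

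Solodov MV, Svaiter BF (1999) A hybrid projection-proximal point algorithm. J Convex Anal 6(1):59–70

Wang X, López G, Li C, Yao J-C (2019) Equilibrium problems on Riemannian manifolds with applications. J Math Anal Appl 473(2):866–891

Zhang J, Hong M, Zhang S (2022) On lower iteration complexity bounds for the convex concave saddle point problems. Math Program 194:901–935
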